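\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inte}{\operatorname{int}}

\title{Exact large deviations with fixed memory for recursive $M$-estimators defined by stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a suitable stepsize, the recursive kernel density estimator has the same large deviations rate function as the nonrecursive one (Slaoui, 2013a). That estimator is linear. We show that the same can be achieved for smooth convex $M$-estimators, although in general no finite list of sums determines them. We construct a stochastic approximation algorithm that stores a fixed number of real values, whatever the sample size. For every law in a given nonparametric class, its rate function equals that of the $M$-estimator, which is Bahadur's bound, on the whole compact parameter set. Under a nonlattice condition, its tail probabilities are within a prescribed factor $1\pm\varepsilon$ of those of the $M$-estimator, uniformly from the normal range to the large deviations range. Kernel $M$-estimators are also treated. The restriction to a class of laws is necessary: a stable recursion on $N$ real values can attain the bound for all laws if and only if the loss has rank at most $N$.
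\end{abstract}

\noindent\textit{Mathematics Subject Classification}: 62L20, 60F10, 62F12, 62G08.\\
\textbf{Key Words:} Recursive estimation; Stochastic approximation algorithm; Large and moderate deviations; Bahadur efficiency; Saddlepoint approximation.

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent random vectors of $\R^d$ with a common density $f$. Given a kernel $K$, bandwidths $(h_n)$ and stepsizes $(\gamma_n)$, Mokkadem et al. (2009) estimate $f(x)$ by
\begin{equation}\label{algo:density}
f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nh_n^{-d}K\left(\frac{x-X_n}{h_n}\right).
\end{equation}
Slaoui (2013a) studied the large deviations of this algorithm. He found that the rate function depends on the stepsize, and that for $\gamma_n=h_n^d/\sum_{k\le n}h_k^d$ it is the rate function of the nonrecursive Rosenblatt estimator (his proof gives the speed $h_n^d/\gamma_n=\sum_{k\le n}h_k^d$). In this example, discarding the observations does not make large errors more likely. However, (\ref{algo:density}) is linear, and one sum carries all that is needed. We ask whether the conclusion can hold for nonlinear estimators.

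Let $Y_1,Y_2,\ldots$ be independent with law $P$ on a measurable space $\cY$. Let $\Theta\subset\R^p$ be compact and convex with nonempty interior, and let $\rho(\theta,y)$ be a loss that is convex in $\theta$. The nonrecursive $M$-estimator $\hat\theta_n$ is a minimizer over $\Theta$, selected measurably, of
\[
L_n(\theta)=\sum_{k=1}^n\rho(\theta,Y_k).
\]
In logistic regression or in robust estimation of location, updating $\hat\theta_n$ requires a new pass through the whole sample.

We say that $(Z_n)$ satisfies a large deviations principle (LDP) with speed $\nu_n\to\infty$ and rate function $I$ if $I$ has compact level sets and, for all closed $F$ and open $G$,
\[
\limsup_{n}\nu_n^{-1}\log\PP[Z_n\in F]\le-\inf_FI,\qquad
\liminf_{n}\nu_n^{-1}\log\PP[Z_n\in G]\ge-\inf_GI.
\]
A moderate deviations principle (MDP) is an LDP for $(v_nZ_n)$ with $v_n\to\infty$. Call $z\in\Theta$ a \emph{minimizer for} a law $Q$ if $\int[\rho(\theta,y)-\rho(z,y)]Q(dy)\ge0$ for all $\theta\in\Theta$. The rate function of $\hat\theta_n$, at speed $n$, is
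\begin{equation}\label{def:I}
I_P(z)=\inf\left\{\cK(Q|P):\ z\text{ is a minimizer for }Q\right\},
\end{equation}
where $\cK$ is the relative entropy (see Kester and Kallenberg, 1986, and Arcones, 2006). This is Bahadur's bound: no estimator that is consistent under the laws $Q$ has larger error exponents (Bahadur, 1960; Bahadur et al., 1980).

Recursive estimators are known to match $\hat\theta_n$ at the scale $n^{-1/2}$; see Fabian (1978), Polyak and Juditsky (1992), Frostig et al. (2015) and Bercu et al. (2020). For large deviations, Mokkadem et al. (2006) treat linear recursive kernel estimators, and Slaoui (2013b) approaches a regression estimator through an auxiliary linear recursion. Dupuis and Kushner (1985) and Hult et al. (2025) prove LDPs for the trajectories of general algorithms on finite time windows. Bajovi\'c et al. (2022) give upper bounds for stochastic gradient descent, with exact rates in the quadratic case, and van Parys (2026) studies the worst case exponent of a subgradient method. Apart from the case where finitely many sums determine $\hat\theta_n$, we know of no estimator with bounded memory that has been shown to have the rate function $I_P$ on all of $\Theta$.

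Our construction starts from the observation that the stepsize singled out by Slaoui is Newton's step. Indeed, the stochastic Newton algorithm
\begin{equation}\label{algo:newton}
\theta_n=\theta_{n-1}-\Big(\sum_{k=1}^n\nabla^2\rho(\theta_{k-1},Y_k)\Big)^{-1}\nabla\rho(\theta_{n-1},Y_n),
\end{equation}
run with the $k$th loss equal to $h_k^d\theta^2/2-\theta K((x-X_k)/h_k)$, is (\ref{algo:density}) with that stepsize. Algorithm (\ref{algo:newton}) replaces each loss by its Taylor polynomial at the current estimate. We apply this replacement to only a part of the loss. Write
\begin{equation}\label{eq:split}
\rho=\rho_0+r,\qquad \rho_0(\theta,y)=\sum_{j=1}^m\alpha_j(y)\varphi_j(\theta).
\end{equation}
Fix $q\in\{2,3\}$, and let $\mathcal T_\vartheta$ denote the Taylor polynomial of degree $q$ at $\vartheta$. Let $\mathcal E$ be the vector space spanned by the $\varphi_j$ and the polynomials of degree at most $q$. For $F\in\mathcal E$, let $\sigma(F)\in\Theta$ be a stationary point of $F$, which means that
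\begin{equation}\label{eq:stat}
\ip{\nabla F(\sigma(F))}{\theta-\sigma(F)}\ge0\qquad\text{for all }\theta\in\Theta.
\end{equation}
Any measurable choice is allowed, for instance a minimizer. Set $F_0=0$, $\theta_0=\sigma(0)$ and
\begin{equation}\label{algo}
F_n=F_{n-1}+\rho_0(\cdot,Y_n)+\mathcal T_{\theta_{n-1}}\big[r(\cdot,Y_n)\big],\qquad\theta_n=\sigma(F_n).
\end{equation}
Then $F_n/n$ is a stochastic approximation algorithm in $\mathcal E$ with stepsize $1/n$. It uses each observation once and stores at most $m+\binom{p+q}{q}$ numbers. When $\rho_0=0$ and $q=2$, it is a constrained form of (\ref{algo:newton}). Accumulating surrogate losses is a known device (see Mairal, 2013). So is replacing $\rho$ by a function such as $\rho_0$ (see Huggins et al., 2017), which by itself generally gives an inconsistent estimator.

Our first aim is to prove that, once $\rho_0$ approximates $\rho$ to a certain \emph{fixed} accuracy, $(\theta_n)$ satisfies the LDP with rate function exactly $I_P$ on the whole of $\Theta$. A single $\rho_0$ serves for all $P$ in a nonparametric class, and the MDP is also that of $\hat\theta_n$. The two estimators need not be exponentially equivalent: the data may appear to drift along the sample, and the early Taylor expansions are then made at wrong points. But the resulting error is at most a small multiple of a quadratic functional of the drift. By Hardy's inequality, the drift itself costs at least a fixed multiple of this functional. Hence it is never the cheapest way to produce a deviation.

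Our second aim is to compare the probabilities themselves. For $q=3$ and any $\varepsilon>0$, we show under a nonlattice condition that a fixed $\rho_0$ gives, for large $n$,
\[
1-\varepsilon\le\frac{\PP[|\theta_n-\theta^*|>t]}{\PP[|\hat\theta_n-\theta^*|>t]}\le1+\varepsilon\qquad\text{for all }t\in[0,t_0].
\]
Here $\theta^*$ is the minimizer for $P$, and $t_0$ is any number less than the distance from $\theta^*$ to $\partial\Theta$.

We then return to kernel estimation, and obtain for kernel $M$-estimators the equality of rate functions that Slaoui found for (\ref{algo:density}). Finally, we determine when one recursion with fixed memory can serve for all laws at once.

\section{Assumptions and main results}

Derivatives of $\rho$ are taken in $\theta$. We write $|\cdot|$ for the Euclidean norm and for the norm of multilinear forms.

\begin{defi}
A function $\rho_0$ of the form (\ref{eq:split}), with measurable $\alpha_j$ and with $\varphi_j$ of class $C^{q+1}$, is an \emph{$\eta$-approximation} of $\rho$ if $|\nabla^{q+1}(\rho-\rho_0)|\le\eta$ on $\Theta\times\cY$.
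\end{defi}

In what follows, $(\theta_n)$ is defined by (\ref{algo}) from an $\eta$-approximation.

\subsection{LDP for the estimator defined by algorithm (\ref{algo})}

Let $\cP$ be a set of laws on $\cY$. We make the following assumptions.
\begin{description}
\item[(L1)] The loss $\rho(\theta,y)$ is measurable in $y$. It is convex in $\theta$ on $\Theta$ and of class $C^5$ near $\Theta$, and $\nabla^j\rho$ is bounded on $\Theta\times\cY$ for $2\le j\le5$.
\item[(L2)] i) For all $t>0$, $\sup_{P\in\cP}\sup_{\theta\in\Theta}\int e^{t|\nabla\rho(\theta,y)|}P(dy)<\infty$.\\
ii) There is $c_0>0$ such that, for all $P\in\cP$, $\theta\in\Theta$ and unit vectors $v$,
\[
P\big[\ip{v}{\nabla\rho(\theta,Y)}\ge c_0\big]\ge c_0,\qquad P\big[\ip{v}{\nabla^2\rho(\theta,Y)v}\ge c_0\big]\ge c_0.
\]
\end{description}

Under (L1), $\eta$-approximations exist for every $\eta>0$. By the Arzel\`a--Ascoli theorem, the functions $\nabla^{q+1}\rho(\cdot,y)$ have a finite $\eta$-net in the uniform norm, indexed by some $y_1,\ldots,y_m$. Take $\varphi_j=\rho(\cdot,y_j)$, and let $\alpha_j(y)$ be the indicator that $j$ is the first index within distance $\eta$. With this choice, the algorithm stores a histogram and a polynomial.

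\begin{theor}[Exact LDP with fixed memory]\label{th:LDP}
Let (L1) and (L2) hold. There is $\eta_0>0$, depending only on $(\rho,\Theta,\cP)$, with the following property. If $\eta\le\eta_0$, then for every $P\in\cP$ the sequences $(\theta_n)$ and $(\hat\theta_n)$ both satisfy the LDP on $\Theta$ with speed $n$ and rate function $I_P$.
\end{theor}

\begin{rem}\label{rem:logit}
In logistic regression, $y=(w,b)\in\R^p\times\{-1,1\}$ and $\rho(\theta,y)=\log(1+e^{-b\ip{\theta}{w}})$. Restrict $w$ to the unit ball. The assumptions hold for any $\Theta$ and for the class of all laws such that $\E[ww^T]\succeq c\,\mathrm{Id}$ and $c\le\PP[b=1|w]\le1-c$, for a given $c>0$. The model need not be correct. Since $t\mapsto\log(1+e^{-t})$ is analytic, $\rho_0$ can be taken to be a polynomial in $b\ip{\theta}{w}$ of degree $O(\log(1/\eta))$.
\end{rem}

The next statements use a dual form of $I_P$. For $z\in\Theta$, let $\mathcal C_z$ be the closure of the cone $\{s(\theta-z):s\ge0,\ \theta\in\Theta\}$, so that $\mathcal C_z=\R^p$ when $z\in\inte\Theta$. Set
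\[
\Lambda(z,u)=\log\int e^{\ip{u}{\nabla\rho(z,y)}}P(dy).
\]
Lemma~\ref{lem:tilt} below shows that $\Lambda(z,\cdot)$ has a unique minimizer $u_z$ on $\mathcal C_z$ and that $I_P(z)=-\Lambda(z,u_z)$. Define
\[
Q_z(dy)=e^{\ip{u_z}{\nabla\rho(z,y)}-\Lambda(z,u_z)}P(dy),\qquad A_z=\int\nabla^2\rho(z,y)Q_z(dy),
\]
and let $\Gamma_z$ be the covariance matrix of $\nabla\rho(z,Y)$ under $Q_z$. By (L2), the minimizer $\theta^*$ for $P$ is unique, and $Q_{\theta^*}=P$.

\subsection{MDP for the estimator defined by algorithm (\ref{algo})}

\begin{description}
\item[(M1)] $\theta^*\in\inte\Theta$, $v_n\to\infty$ and $v_n^2/n\to0$.
\end{description}

\begin{theor}[MDP]\label{th:MDP}
In the setting of Theorem~\ref{th:LDP}, let (M1) hold. Then $(v_n(\theta_n-\theta^*))$ and $(v_n(\hat\theta_n-\theta^*))$ both satisfy the LDP with speed $n/v_n^2$ and rate function $t\mapsto\frac12\ip{A_{\theta^*}t}{\Gamma_{\theta^*}^{-1}A_{\theta^*}t}$.
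\end{theor}

\subsection{Uniform sharp deviations for the estimator defined by algorithm (\ref{algo})}

We now add a nonlattice condition on $P$.
\begin{description}
\item[(U1)] $\left|\int e^{i\ip{t}{\nabla\rho(z,y)}}P(dy)\right|<1$ for all $z\in\inte\Theta$ and $t\ne0$.
\end{description}
In Remark~\ref{rem:logit}, it holds as soon as $w$ has a density. Let
\[
\pi_n(z)=\Big(\frac n{2\pi}\Big)^{p/2}\frac{\det A_z}{\sqrt{\det\Gamma_z}}\,e^{-nI_P(z)}
\]
be the saddlepoint density of the $M$-estimator (Field, 1982; Almudevar et al., 2000).

\begin{theor}[Sharp local deviations]\label{th:sharp}
Let (L1) and (L2) hold and let $q=3$. There are $\eta_0,C_0>0$, depending only on $(\rho,\Theta,\cP)$, with the following property. If $\eta\le\eta_0$ and $P\in\cP$ satisfies (U1), then for every compact $\Theta'\subset\inte\Theta$ and every $\lambda>0$,
\[
\limsup_{n\to\infty}\ \sup_{z\in\Theta'}\left|\frac{\PP[\theta_n\in B_{n,z}]}{\int_{B_{n,z}}\pi_n}-1\right|\le C_0\eta,\qquad\text{where } B_{n,z}=z+[0,\lambda/n)^p.
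\]
With $\hat\theta_n$ in place of $\theta_n$, the limit is $0$.
\end{theor}

\begin{coro}[Ratio of tail probabilities]\label{cor:tail}
Under the assumptions of Theorem~\ref{th:sharp}, if $0<t_0<\operatorname{dist}(\theta^*,\partial\Theta)$, then
\[
\limsup_{n\to\infty}\ \sup_{0\le t\le t_0}\left|\frac{\PP[|\theta_n-\theta^*|>t]}{\PP[|\hat\theta_n-\theta^*|>t]}-1\right|\le C_0\eta.
\]
\end{coro}

In logistic regression, for fixed $p$, $\Theta$ and $\cP$, a relative error $\varepsilon$ is thus obtained by storing $O(\log^p(1/\varepsilon))$ numbers.

\subsection{Pointwise LDP for recursive kernel $M$-estimators}

Let $(X_k,Y_k)$ be independent and identically distributed in $\R^d\times\cY$. Let $f$ be the density of $X_1$, and $P_{x'}$ the law of $Y_1$ given $X_1=x'$. To estimate the minimizer for $P_x$ at a fixed point $x$, set $F_0=0$, $\theta_0(x)=\sigma(0)$ and
\begin{equation}\label{algo:kernel}
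F_n=F_{n-1}+K\Big(\frac{x-X_n}{h_n}\Big)\Big\{\rho_0(\cdot,Y_n)+\mathcal T_{\theta_{n-1}(x)}\big[r(\cdot,Y_n)\big]\Big\},\qquad\theta_n(x)=\sigma(F_n).
\end{equation}
The nonrecursive estimator $\hat\theta_n(x)$ minimizes $\sum_{k\le n}K((x-X_k)/h_n)\rho(\cdot,Y_k)$, with ties broken by a rule that depends only on this function.
\begin{description}
\item[(K1)] $K$ is nonnegative and bounded, $\int K=1$, and $\mathcal S=\{K>0\}$ is bounded. Moreover, $h_n\to0$ and $nh_n^d\to\infty$.
\item[(K2)] $P_x\in\cP$ and $f(x)>0$. For $x'\in\bigcup_k(x-h_k\mathcal S)$, the ratio $\ell(x',y)=\frac{f(x')}{f(x)}\frac{dP_{x'}}{dP_x}(y)$ exists and is positive. For each $s\in\R$, the integral $\int\ell(x',y)^sP_x(dy)$ is bounded in $x'$ and tends to $1$ as $x'\to x$.
\end{description}
When $f$ is positive and continuous, the conditions on $\ell$ hold for a binary response with a continuous success probability in $(0,1)$. They also hold for a continuous regression function with independent Gaussian errors.

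\begin{theor}[Pointwise LDP for kernel $M$-estimators]\label{th:kernel}
Let (L1), (L2), (K1) and (K2) hold. There is $\eta_0>0$, depending only on $(\rho,\Theta,\cP,K)$, such that for $\eta\le\eta_0$ the sequence $(\theta_n(x))$ satisfies the LDP on $\Theta$ with speed $\sum_{k\le n}h_k^d$ and rate function
\[
I_x(z)=f(x)\sup_{u\in\mathcal C_z}\int_{\R^d}\int_\cY\left(1-e^{K(t)\ip{u}{\nabla\rho(z,y)}}\right)P_x(dy)\,dt.
\]
The sequence $(\hat\theta_n(x))$ satisfies the LDP with speed $nh_n^d$ and the same rate function.
\end{theor}

\subsection{Recursions that attain Bahadur's bound for every law}

The memory required in Theorem~\ref{th:LDP} depends on $\cP$. We show that this is unavoidable, in the following setting.
\begin{description}
\item[(N1)] $\cY$ is a compact convex subset of a Euclidean space, with nonempty interior. Assumption (L1) holds, $\nabla^j\rho$ is continuous on $\Theta\times\cY$ for $1\le j\le4$, and $\nabla^2\rho$ is positive definite there. The uniform law on $\cY$ satisfies (L2).
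\end{description}
Some regularity must be required of a recursion, since the digits of one real number can encode a whole sample.

\begin{defi}
A sequence $(T_n)$ of $\Theta$-valued estimators is a \emph{stable recursion with $N$ registers} if:
\begin{enumerate}
\item $T_n=\tau_n(s_n)$ and $s_n=\Phi_n(s_{n-1},Y_n)\in\R^N$ for some maps $\tau_n,\Phi_n$ and a fixed $s_0$, and each $s_n$ is a continuous function of $(Y_1,\ldots,Y_n)$;
\item for every $\varepsilon>0$ there is $\delta>0$ such that, for all $n$, moving every observation by at most $\delta$ moves $T_n$ by at most $\varepsilon$.
\end{enumerate}
The \emph{rank} of $\rho$ is the dimension, modulo constant functions, of the span of the functions $y\mapsto\partial_i\rho(\theta,y)$, for $\theta\in\Theta$ and $1\le i\le p$.
\end{defi}

\begin{theor}[Efficiency for all laws]\label{th:conv}
Let (N1) hold.
\begin{enumerate}
\item If the $\alpha_j$ are continuous and $\eta$ is small enough, then (\ref{algo}) is a stable recursion. Approximations with continuous $\alpha_j$ exist for every $\eta>0$.
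\item The rank of $\rho$ is at most $N$ if and only if there is a stable recursion with $N$ registers such that
\begin{equation}\label{eq:eff}
\limsup_{n\to\infty}\frac1n\log\PP[T_n\in F]\le-\inf_FI_P
\end{equation}
for all closed $F\subset\Theta$ and all $P$ with a positive continuous density.
\end{enumerate}
\end{theor}

\paragraph{Comment.} Part 2 is a large deviations analogue of the Darmois--Koopman--Pitman theorem on sufficient statistics. As an example, take $\rho(\theta,y)=\log\cosh(\theta-y)$ on $[-1,1]\times[-2,2]$. Its rank is infinite, because the functions $\tanh(\theta-\cdot)$ have distinct complex poles. For each $c>0$, Theorem~\ref{th:LDP} gives a stable recursion that attains Bahadur's bound for all densities bounded below by $c$. By Theorem~\ref{th:conv}, none does so for all $c$ at once.

\section{Proofs}

We write $I=I_P$, and $D$ for the diameter of $\Theta$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $(\rho,\Theta,\cP)$. In particular, they do not depend on $\rho_0$, $\eta$, $P$, $z$ or $n$. Constants with further dependencies are written $C'$.

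By Taylor's formula,
\begin{equation}\label{eq:rem}
\nabla F_n-\nabla L_n=\sum_{k=1}^nR_k,\qquad|R_k(\theta)|\le\eta|\theta-\theta_{k-1}|^q,\qquad|\nabla R_k(\theta)|\le\eta|\theta-\theta_{k-1}|^{q-1},
\end{equation}
where the function $R_k$ depends only on $Y_1,\ldots,Y_k$. The proofs of Theorems~\ref{th:LDP}--\ref{th:sharp} and of Corollary~\ref{cor:tail} use no property of the algorithm other than (\ref{eq:stat}) and (\ref{eq:rem}). They therefore apply to $\hat\theta_n$, with $F_n=L_n$ and $\eta=0$.

For $z\in\Theta$, let $\QQ_z$ and $\E_z$ denote probability and expectation when the $Y_k$ are independent with law $Q_z$. Set $M_n=\nabla L_n(z)$ and $b_z=\E_z[M_1]$.

\begin{lemma}[The tilted laws]\label{lem:tilt}
Under (L1) and (L2), $u_z$ exists and is unique, and the following hold.
\begin{enumerate}
\item $\ip{b_z}{u_z}=0$, and $\ip{b_z}{\theta-z}\ge0$ for all $\theta\in\Theta$. Moreover, $I(z)=-\Lambda(z,u_z)=\cK(Q_z|P)$, and $I$ is lower semicontinuous.
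\item $|u_z|\le C$ and $\E_z[e^{2|M_1|}]\le C$. The eigenvalues of $A_z$ and $\Gamma_z$ are at least a constant $\mu\in(0,1]$.
\item On $\inte\Theta$, $b_z=0$, the maps $z\mapsto u_z,A_z,\Gamma_z$ are continuous, and $\nabla I(z)=-A_zu_z$.
\end{enumerate}
\end{lemma}

Consequently, for any event $E$ that depends on the first $n$ observations,
\begin{equation}\label{eq:change}
\PP[E]=e^{-nI(z)}\,\E_z\big[e^{-\ip{u_z}{M_n}};E\big].
\end{equation}
Under $\QQ_z$, the pair $S_n=(M_n-nb_z,\ \nabla^2L_n(z)-nA_z)$ is a centred random walk in the Euclidean space $\R^{p+p^2}$. Set
\begin{gather*}
a_n=\min\{1,|S_n|/n\},\qquad D_n=|\theta_n-z|,\\
U_n=n(a_n^2+D_n^2)+\sum_{k=0}^{n-1}D_k^2,\qquad W=\sum_{k=0}^\infty D_k^3.
\end{gather*}
It follows from (\ref{eq:rem}) that
\begin{equation}\label{eq:resid}
|\nabla F_n(\theta_n)-\nabla L_n(\theta_n)|\le C\eta U_n.
\end{equation}
Theorems~\ref{th:LDP}--\ref{th:sharp} rest on (\ref{eq:change}) and on the next proposition. Its constants do not depend on $\eta$, so the error (\ref{eq:resid}) can be integrated in the exponent of (\ref{eq:change}) once $\eta$ is small.

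\begin{prop}[Exponential moments along the trajectory]\label{prop:main}
Under (L1) and (L2), there is $\eta_1>0$, depending only on $(\rho,\Theta,\cP)$, such that for $\eta\le\eta_1$, $P\in\cP$, $z\in\Theta$ and $n\ge1$,
\[
\E_z\big[e^{cU_n}\big]\le Cn^{1/4},\qquad\E_z\big[e^{cW}\big]\le C.
\]
\end{prop}

We deduce it from the corresponding statement for the random walk.

\begin{lemma}\label{lem:walk}
Let $Z_n=na_n^2+\sum_{k=1}^{n-1}a_k^2$. Then $\E_z[e^{cZ_n}]\le2n^{1/4}$ and $\E_z[\exp(c\sum_{k\ge1}a_k^3)]\le C$.
\end{lemma}

The two lemmas and the proposition are proved in Sections~\ref{s:tilt}--\ref{s:prop}, and the theorems in Sections~\ref{s:LDP}--\ref{s:conv}.

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{s:tilt}

By (L2), $\Lambda(z,\cdot)$ is finite, smooth and strictly convex, and $\Lambda(z,u)\ge\log c_0+c_0|u|$. It thus has a unique minimizer on the closed convex cone $\mathcal C_z$. Since $\Lambda(z,0)=0$,
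\[
|u_z|\le c_0^{-1}\log(1/c_0),\qquad\log c_0\le\Lambda(z,u_z)\le0.
\]
The gradient of $\Lambda(z,\cdot)$ at $u_z$ is $b_z$. The optimality conditions on a cone give $\ip{b_z}{u_z}=0$ and $\ip{b_z}{u}\ge0$ for $u\in\mathcal C_z$.

Suppose $\cK(Q|P)<\infty$. By (L2) i) and the entropy inequality, $\nabla\rho(z,\cdot)$ is $Q$-integrable. By convexity, $z$ is a minimizer for $Q$ if and only if $\int\ip{u}{\nabla\rho(z,\cdot)}dQ\ge0$ for all $u\in\mathcal C_z$. In that case the entropy inequality gives
\[
\cK(Q|P)\ge\int\ip{u_z}{\nabla\rho(z,\cdot)}\,dQ-\Lambda(z,u_z)\ge-\Lambda(z,u_z).
\]
The law $Q_z$ satisfies the constraint and achieves equality. Hence
\[
I(z)=-\Lambda(z,u_z)=\sup_{s\ge0,\ \theta\in\Theta}\big\{-\Lambda(z,s(\theta-z))\big\},
\]
which is a supremum of continuous functions of $z$. This proves Part 1.

The density of $Q_z$ with respect to $P$ lies between $e^{-C|\nabla\rho(z,\cdot)|}$ and $Ce^{C|\nabla\rho(z,\cdot)|}$. The upper bound and (L2) i) give the exponential moment. By (L2) i) again, $P[|\nabla\rho(z,Y)|>C]\le c_0/2$ for $C$ large. The lower bound on the density then shows that each event in (L2) ii) has $Q_z$-probability at least $c$. The second event bounds $A_z$ from below. The first, used for $v$ and for $-v$, bounds $\Gamma_z$ from below. This proves Part 2.

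On $\inte\Theta$, the vector $u_z$ solves $\nabla_u\Lambda(z,u)=0$. By dominated convergence, $\Lambda$ is of class $C^2$ in $(z,u)$, and its Hessian in $u$ at $u_z$ is $\Gamma_z$. The implicit function theorem shows that $u_z$ is of class $C^1$. Therefore $A_z$ and $\Gamma_z$ are continuous, and $\nabla I(z)=-\nabla_z\Lambda(z,u_z)=-A_zu_z$. \qed

\subsection{Proof of Lemma~\ref{lem:walk}}

Let $\xi$ be distributed as $S_1$ under $\QQ_z$. By Lemma~\ref{lem:tilt} and (L1), there is a constant $\kappa\ge1$ such that $\E_z[(|\xi|^2+|\xi|^4)e^{|\xi|}]\le\kappa$. Set $s=1/(4\kappa)$ and
\[
V(t,x)=\sqrt{t^2+|x|^2}-t.
\]
Fix $k\ge1$ and $x$, and let $w=\nabla_xV(k,x)=x/\sqrt{k^2+|x|^2}$. Since $V$ is convex in $t$,
\begin{equation}\label{eq:Vt}
V(k,x)-V(k-1,x)\le\partial_tV(k,x)=\sqrt{1-|w|^2}-1\le-|w|^2/2.
\end{equation}
The function $V(k,\cdot)$ is $1$-Lipschitz and its Hessian has norm at most $1/k$. Thus $\Xi=V(k,x+\xi)-V(k,x)$ satisfies $|\Xi|\le|\xi|$ and $|\Xi-\ip w\xi|\le|\xi|^2/(2k)$. From $e^y\le1+y+y^2e^{|y|}/2$ and $\E_z[\xi]=0$, we get
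\begin{equation}\label{eq:Vx}
\E_z\big[e^{s\Xi}\big]\le1+\frac{s\kappa}{2k}+s^2\kappa|w|^2+\frac{s^2\kappa}{4k^2}\le\exp\Big(\frac1{4k}+\frac s4|w|^2\Big).
\end{equation}
Let $w_k$ be the value of $w$ at $x=S_{k-1}$. By (\ref{eq:Vt}) and (\ref{eq:Vx}), the sequence
\[
\exp\Big(sV(n,S_n)+\frac s4\sum_{k=1}^n|w_k|^2-\sum_{k=1}^n\frac1{4k}\Big)
\]
is a supermartingale that starts at $1$. We have $V(n,S_n)\ge na_n^2/3$ and $|w_{k+1}|^2\ge a_k^2/5$. The first bound follows, with the constant $c_1=s/20$.

In particular, $\QQ_z[a_n>n^{-2/5}]\le2n^{1/4}\exp(-c_1n^{1/5})$. Let $\tau$ be the last $n$ such that $a_n>n^{-2/5}$, with $\tau=0$ if there is none. It is almost surely finite. With $Z_0=0$, we have $\sum_ka_k^3\le Z_\tau+\sum_kk^{-6/5}$. The Cauchy--Schwarz inequality gives
\[
\E_z\big[e^{c_1Z_\tau/2}\big]\le1+\sum_{n\ge1}\E_z\big[e^{c_1Z_n}\big]^{1/2}\,\QQ_z\big[a_n>n^{-2/5}\big]^{1/2}\le C,
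\]
which proves the second bound. \qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{s:prop}

We first prove that, if $\eta$ is small enough, then for every sample and every $n\ge1$,
\begin{equation}\label{eq:rec}
D_n\le Ca_n+\frac1{4n}\sum_{k=0}^{n-1}D_k.
\end{equation}
If $a_n\ge\mu/4$, this follows from $D_n\le D$. Suppose that $a_n<\mu/4$, so that $a_n=|S_n|/n$ and $\nabla^2L_n(z)\succeq\frac34\mu n\,\mathrm{Id}$. Since $\nabla^3\rho$ is bounded, there is a constant $r_0>0$ such that $\nabla^2L_n\succeq\frac12\mu n\,\mathrm{Id}$ at all points of $\Theta$ within distance $r_0$ of $z$. Elsewhere in $\Theta$, $\nabla^2L_n\succeq0$. Integrating along the segment from $z$ to $\theta_n$, we obtain
\[
\ip{\nabla L_n(\theta_n)-M_n}{\theta_n-z}\ge\mu_1nD_n^2,\qquad\mu_1=\frac\mu2\min\{1,r_0/D\}.
\]
Part 1 of Lemma~\ref{lem:tilt} gives $\ip{M_n}{\theta_n-z}\ge-na_nD_n$, and (\ref{eq:stat}) gives $\ip{\nabla F_n(\theta_n)}{\theta_n-z}\le0$. Together with (\ref{eq:rem}), these three inequalities yield
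\[
\mu_1nD_n\le na_n+\eta\sum_{k=0}^{n-1}|\theta_n-\theta_k|^q\le na_n+\eta D^{q-1}\Big(nD_n+\sum_{k=0}^{n-1}D_k\Big).
\]
This implies (\ref{eq:rec}) as soon as
\begin{equation}\label{eq:small1}
\eta D^{q-1}\le\mu_1/5.
\end{equation}

For $j\in\{2,3\}$, Hardy's inequality gives
\[
\sum_{k=1}^n\Big(\frac1k\sum_{i=0}^{k-1}D_i\Big)^j\le\Big(\frac j{j-1}\Big)^j\sum_{i=0}^{n-1}D_i^j\le2^j\sum_{i=0}^{n}D_i^j.
\]
Taking $\ell^j$ norms in (\ref{eq:rec}), we get
\[
\Big(\sum_{k=0}^nD_k^j\Big)^{1/j}\le D+C\Big(\sum_{k=1}^na_k^j\Big)^{1/j}+\frac12\Big(\sum_{k=0}^nD_k^j\Big)^{1/j},
\]
and therefore $\sum_{k=0}^nD_k^j\le C(1+\sum_{k=1}^na_k^j)$. By (\ref{eq:rec}) and the Cauchy--Schwarz inequality, we also have $nD_n^2\le Cna_n^2+\sum_{k<n}D_k^2$. Hence $U_n\le C(1+Z_n)$ and $W\le C(1+\sum_ka_k^3)$, and Lemma~\ref{lem:walk} concludes the proof. \qed

\subsection{Proof of Theorems~\ref{th:LDP} and~\ref{th:MDP}}\label{s:LDP}

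Assume that $\eta\le\eta_1$, and fix $z\in\Theta$.

\paragraph{Lower bound.} Since $nD_n^2\le U_n$, Proposition~\ref{prop:main} shows that $\theta_n\to z$ in $\QQ_z$-probability. By the law of large numbers, $\ip{u_z}{M_n}/n\to\ip{u_z}{b_z}=0$ under $\QQ_z$. It follows from (\ref{eq:change}) that, for every $\delta>0$,
\[
\liminf_{n\to\infty}\frac1n\log\PP[D_n<\delta]\ge-I(z).
\]
This is the lower bound for open sets.

\paragraph{Upper bound.} Let $\varepsilon\in(0,1/4]$. Choose $s\ge0$ and $\theta\in\Theta$ such that $|u_z-s(\theta-z)|\le\varepsilon$, and then $\delta\in(0,\varepsilon]$ such that $s\delta\le\varepsilon$. On the event $\{D_n\le\delta\}$ we have $|u_z-s(\theta-\theta_n)|\le2\varepsilon$, so (\ref{eq:stat}) gives
\[
-\ip{u_z}{\nabla F_n(\theta_n)}\le2\varepsilon|\nabla F_n(\theta_n)|.
\]
On the same event, (\ref{eq:resid}) and the bound on $\nabla^2\rho$ give $|\nabla F_n(\theta_n)-M_n|\le C(n\varepsilon+\eta U_n)$. Hence
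\[
-\ip{u_z}{M_n}\le2\varepsilon|M_n|+C(|u_z|+2\varepsilon)(n\varepsilon+\eta U_n).
\]
We insert this in (\ref{eq:change}) and apply the Cauchy--Schwarz inequality. By independence and Jensen's inequality, $\E_z[e^{4\varepsilon|M_n|}]\le e^{C\varepsilon n}$. Proposition~\ref{prop:main} controls the factor containing $U_n$, provided that
\begin{equation}\label{eq:small2}
\eta\,(|u_z|+2\varepsilon)\le c.
\end{equation}
Since $|u_z|\le C$, there is $\eta_0\in(0,\eta_1]$, depending only on $(\rho,\Theta,\cP)$, such that (\ref{eq:small2}) holds whenever $\eta\le\eta_0$. For such $\eta$,
\[
\PP[|\theta_n-z|\le\delta]\le Cn^{1/8}\exp\big(-nI(z)+C\varepsilon n\big).
\]
A closed set $F\subset\Theta$ is covered by finitely many such balls with centres in $F$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves Theorem~\ref{th:LDP}.

\begin{rem}
The smallness of $\eta$ was used only in (\ref{eq:small1}) and (\ref{eq:small2}), and the constants remain valid when $\Theta$ is replaced by a smaller convex set. Let $\Theta$ be a ball that shrinks to an interior minimizer $\theta^*$. Then $D\to0$. Also $\sup_z|u_z|\to0$, because $|u_z|\le C$ and $\Lambda(z,u_z)\le0$, whereas $\Lambda(\theta^*,u)>0$ for $u\ne0$. Thus, on a small enough ball, Newton's algorithm itself ($\rho_0=0$, $q=2$) has exactly the rate function $I_P$.
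\end{rem}

\paragraph{Moderate deviations.} Take $z=\theta^*$, so that $\QQ_z=\PP$ and $b_z=0$. If $U_n/n$ is small enough, then $a_n<1$ and $\theta_n\in\inte\Theta$. In that case, (\ref{eq:resid}) and a Taylor expansion of $\nabla L_n$ give
\[
0=\nabla F_n(\theta_n)=M_n+nA_z(\theta_n-z)+O(na_nD_n+nD_n^2+U_n),
\]
and the remainder is $O(U_n)$. By Proposition~\ref{prop:main}, for every $\varepsilon>0$ and all large $n$,
\[
\PP\big[v_n|\theta_n-z+A_z^{-1}M_n/n|>\varepsilon\big]\le\PP[U_n>c\varepsilon n/v_n]\le Cn^{1/4}e^{-c\varepsilon n/v_n}.
\]
By (M1), the logarithm of the last term, multiplied by $v_n^2/n$, tends to $-\infty$. Hence $v_n(\theta_n-z)$ and $-v_nA_z^{-1}M_n/n$ are exponentially equivalent at speed $n/v_n^2$. The walk $M_n$ is centred and has exponential moments, so $(v_nM_n/n)$ satisfies the LDP with this speed and rate function $\frac12\ip t{\Gamma_z^{-1}t}$ (Dembo and Zeitouni, 1998, Theorem 3.7.1). Exponential equivalence preserves an LDP (ibid., Theorem 4.2.13), and Theorem~\ref{th:MDP} follows. \qed

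\subsection{Proof of Theorem~\ref{th:sharp} and Corollary~\ref{cor:tail}}

Fix $P$, $\Theta'$ and $\lambda$. All the $o(\cdot)$ terms below are bounded by nonrandom quantities, uniformly in $z\in\Theta'$. Let $\phi_z$ be the density of the law $\mathcal N(0,\Gamma_z)$. For a cube $J\subset\R^p$, set
\[
\psi_{z,J}(y)=e^{-\ip{u_z}{y}}\mathbf 1\{-A_z^{-1}y\in J\},\qquad\text{so that}\qquad\int\psi_{z,J}=\det A_z\int_Je^{\ip{A_zu_z}{v}}dv.
\]
We need the local limit theorem of Stone (1965) with uniformity in $z$.

\begin{lemma}\label{lem:LLT}
For each cube $J$, uniformly in $z\in\Theta'$ and $y\in\R^p$,
\[
n^{p/2}\,\E_z[\psi_{z,J}(y+M_n)]=\phi_z(y/\sqrt n)\int\psi_{z,J}+o(1).
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:LLT}.} The characteristic function $\chi_z(t)$ of $M_1$ under $\QQ_z$ is continuous in $(z,t)$. Since $Q_z$ and $P$ are equivalent, (U1) implies that $|\chi_z(t)|<1$ for $t\ne0$. By Lemma~\ref{lem:tilt}, $\chi_z(t)=1-\frac12\ip t{\Gamma_zt}+O(|t|^3)$ uniformly in $z$. Hence, on each bounded set of values of $t$, $|\chi_z(t)|\le e^{-|t|^2/C'}$ for all $z\in\Theta'$.

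Let $g$ be continuous and integrable, with a compactly supported Fourier transform $\hat g$. Fourier inversion and dominated convergence give, uniformly in $z$ and $y$,
\[
n^{p/2}\E_z[g(y+M_n)]=\frac1{(2\pi)^p}\int\hat g\Big(\frac t{\sqrt n}\Big)e^{i\ip ty/\sqrt n}\chi_z\Big(\frac t{\sqrt n}\Big)^ndt=\phi_z\Big(\frac y{\sqrt n}\Big)\int g+o(1).
\]
Fix $z_0$ and $\varepsilon>0$. For $z$ near $z_0$, all the functions $\psi_{z,J}$ lie between two continuous compactly supported functions whose integrals differ by less than $\varepsilon$. These can be replaced by two functions of the type $g$. To do so, convolve them with an approximate identity of Schwartz functions with compactly supported Fourier transforms. Then add or subtract a small multiple of a fixed function of the type $g$ that dominates $(1+|y|)^{-p-1}$. Covering $\Theta'$ by finitely many such neighbourhoods proves the lemma. \qed

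\paragraph{Proof of Theorem~\ref{th:sharp}.} Let $J=[0,\lambda)^p$. Fix a closed cube $J^-\subset\inte J$ and an open cube $J^+\supset\overline J$. Set $l=\lfloor n/2\rfloor$ and
\[
\Delta=\sum_{k=1}^lR_k(z),\qquad\zeta_n=n(\theta_n-z),\qquad\zeta_n'=-A_z^{-1}(M_n+\Delta).
\]
The vector $\Delta$ depends only on $Y_1,\ldots,Y_l$, and $|\Delta|\le\eta W$ because $q=3$.

\emph{Step 1: comparison of $\zeta_n$ and $\zeta_n'$.} Let $G$ be the event that $U_k\le n^{1/10}$ for all $l\le k\le n$. By Proposition~\ref{prop:main}, $\QQ_z[G^c]\le Cn^{5/4}\exp(-cn^{1/10})$. On $G$ we have $a_n\le n^{-9/20}$, and $D_k\le Cn^{-9/20}$ for $l\le k\le n$. In particular, $\theta_n\in\inte\Theta$ for large $n$, and so
\[
0=\nabla F_n(\theta_n)=M_n+\Delta+\sum_{k=l+1}^nR_k(z)+\tilde A\zeta_n,\qquad\tilde A=\frac1n\int_0^1\nabla^2F_n\big(z+s(\theta_n-z)\big)ds.
\]
By (\ref{eq:rem}), on $G$,
\[
\Big|\sum_{k=l+1}^nR_k(z)\Big|\le Cn^{1-27/20}=o(1),\qquad|\tilde A-A_z|\le a_n+CD_n+2\eta U_n/n=o(1).
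\]
Thus $|\zeta_n-\zeta_n'|\le o(1)(1+|\zeta_n|)$ on $G$. For large $n$, it follows that
\[
G\cap\{\zeta_n'\in J^-\}\subset G\cap\{\zeta_n\in J\}\subset G\cap\{\zeta_n'\in J^+\}.
\]

\emph{Step 2: the event $G^c$ is negligible.} If $\zeta_n\in J$ and $n$ is large, then $\nabla F_n(\theta_n)=0$, and (\ref{eq:rem}) gives
\[
|M_n|\le CnD_n+4\eta(nD_n^3+W)\le C'+4\eta W.
\]
If $\zeta_n'\in J^\pm$, then $|M_n|\le C'+\eta W$. Take $\eta_0$ small enough that $\E_z[e^{8|u_z|\eta W}]\le C$ for $\eta\le\eta_0$, which Proposition~\ref{prop:main} allows. By the Cauchy--Schwarz inequality, the integral of $e^{-\ip{u_z}{M_n}}$ over the intersection of $G^c$ with any of these three events is $o(n^{-p/2})$. In view of (\ref{eq:change}) and Step 1,
\begin{equation}\label{eq:sand}
H_n(J^-)-o(n^{-p/2})\le e^{nI(z)}\PP[\theta_n\in B_{n,z}]\le H_n(J^+)+o(n^{-p/2}),
\end{equation}
where
\[
H_n(J^\pm)=\E_z\big[e^{-\ip{u_z}{M_n}};\zeta_n'\in J^\pm\big]=\E_z\big[e^{\ip{u_z}{\Delta}}\psi_{z,J^\pm}(M_n+\Delta)\big].
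\]

\emph{Step 3: evaluation of $H_n$.} Write $\psi=\psi_{z,J^\pm}$ and $\Psi(y)=\E_z[\psi(y+M_n-M_l)]$. Conditioning on the first $l$ observations gives
\[
H_n(J^\pm)=\E_z[\psi(M_n)]+\E_z\big[\Psi(M_l+\Delta)-\Psi(M_l)\big]+\E_z\big[(e^{\ip{u_z}{\Delta}}-1)\Psi(M_l+\Delta)\big].
\]
We apply Lemma~\ref{lem:LLT} to each term. The first equals $n^{-p/2}(\phi_z(0)\int\psi+o(1))$. The second is $o(n^{-p/2})$, since the $\phi_z$ are uniformly Lipschitz and $\E_z|\Delta|\le C$. For the third, we use
\[
\sup\Psi\le(n/2)^{-p/2}\Big(\phi_z(0)\int\psi+o(1)\Big),\qquad\E_z\big|e^{\ip{u_z}{\Delta}}-1\big|\le\eta|u_z|\,\E_z\big[We^{\eta|u_z|W}\big]\le C\eta.
\]
Altogether,
\begin{equation}\label{eq:H}
\Big|n^{p/2}H_n(J^\pm)-\phi_z(0)\int\psi_{z,J^\pm}\Big|\le C\eta\,\phi_z(0)\int\psi_{z,J^\pm}+o(1).
\end{equation}
On the other hand, Part 3 of Lemma~\ref{lem:tilt} gives
\[
e^{nI(z)}\int_{B_{n,z}}\pi_n=(1+o(1))\,n^{-p/2}\phi_z(0)\int\psi_{z,J}.
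\]
The quantity $\phi_z(0)\int\psi_{z,J}$ is bounded away from $0$ on $\Theta'$. The theorem follows from (\ref{eq:sand}) and (\ref{eq:H}), by letting $n\to\infty$ and then letting $J^-$ and $J^+$ approach $J$. \qed

\paragraph{Proof of Corollary~\ref{cor:tail}.} We first discard a neighbourhood of the boundary. Fix $t_1$ with $t_0<t_1<\operatorname{dist}(\theta^*,\partial\Theta)$, and let $z_0$ minimize $I$ on $\partial\Theta$. We have $I(z_0)>0$, since otherwise $Q_{z_0}=P$ and $z_0=\theta^*$. For $s\in[0,1]$, the law $(1-s)P+sQ_{z_0}$ is equivalent to $P$. Its minimizer is therefore unique, by (L2) ii), and depends continuously on $s$. For some $s<1$, this minimizer is a point $z_1$ with $|z_1-\theta^*|=t_1$. By convexity of the entropy, $I(z_1)\le sI(z_0)<I(z_0)$.

By lower semicontinuity, there is a compact $\Theta'\subset\inte\Theta$, containing the closed ball of centre $\theta^*$ and radius $t_1$, such that the infimum of $I$ on the closure of $\Theta\setminus\Theta'$ exceeds $I(z_1)$. Let $\lambda\le p^{-1/2}$, and let $\Theta_n$ be the union of the cubes of the grid of mesh $\lambda/n$ that meet $\Theta'$. Set
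\[
\Pi_n(t)=\int_{\Theta_n\cap\{|z-\theta^*|>t\}}\pi_n(z)\,dz.
\]
By continuity of $I$ at $z_1$, $\Pi_n(t_0)\ge e^{-nI(z_1)-o(n)}$. Theorem~\ref{th:LDP} then gives $\PP[\theta_n\notin\Theta']=o(\Pi_n(t_0))$.

Now let $t\le t_0$. The cubes that meet the sphere $\{|z-\theta^*|=t\}$ lie in a shell of width at most $2\lambda\sqrt p/n$. On $\Theta'$ we have $\pi_n(z)\le C'\pi_n(z')$ whenever $|z-z'|\le3/n$. In polar coordinates, compare this shell with the one between the radii $t+1/n$ and $t+2/n$. This shows that its $\pi_n$-mass is at most $C'\lambda\Pi_n(t)$, where $C'$ does not depend on $\lambda$, $t$ or $n$.

We apply Theorem~\ref{th:sharp} on a compact neighbourhood of $\Theta'$ and sum over the cubes. This yields
\[
\sup_{0\le t\le t_0}\Big|\frac{\PP[|\theta_n-\theta^*|>t]}{\Pi_n(t)}-1\Big|\le C_0\eta+C'\lambda+o(1).
\]
The same holds for $\hat\theta_n$ with $\eta=0$. It remains to take the ratio, and to let $n\to\infty$ and then $\lambda\to0$. \qed

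\subsection{Proof of Theorem~\ref{th:kernel}}

Let $|\mathcal S|$ be the volume of $\mathcal S$, and let $\upsilon$ be the uniform law on $\mathcal S$. On $\mathcal S\times\cY$, consider the loss $\rho'(\theta,(t,y))=K(t)\rho(\theta,y)$. This loss and the class $\{\upsilon\otimes P:P\in\cP\}$ satisfy (L1) and (L2), and $K\rho_0$ is a $\|K\|_\infty\eta$-approximation of $\rho'$. Let $(\theta_j')$ be the corresponding algorithm (\ref{algo}), run on independent observations with law $P'=\upsilon\otimes P_x$. If $\eta$ is small enough, Theorem~\ref{th:LDP} shows that $(\theta'_j)$ satisfies an LDP. By Lemma~\ref{lem:tilt}, its rate function $I'$ is such that
\begin{equation}\label{eq:Ix}
I_x=f(x)|\mathcal S|\big(1-e^{-I'}\big).
\end{equation}

Call step $k$ active if $t_k=(x-X_k)/h_k\in\mathcal S$. Algorithm (\ref{algo:kernel}) moves only at active steps, where it performs one step of the algorithm for $\rho'$ with the observation $(t_k,Y_k)$. By (K2), step $k$ is active with probability $\omega_k\sim f(x)|\mathcal S|h_k^d$. Given that it is active, $(t_k,Y_k)$ has a density $\ell_k$ with respect to $P'$, proportional to $\ell(x-h_kt,y)$. For every real $s$, the integral $\int\ell_k^s\,dP'$ is finite and tends to $1$.

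Let $\PP^0$ be the law under which the steps are active with the same probabilities, but the active observations have law $P'$. Let $\mathcal L_n$ be the likelihood ratio of $\PP$ with respect to $\PP^0$ for the first $n$ steps, and let $\nu_n=\sum_{k\le n}h_k^d$. By (K1), $\nu_n\to\infty$. For every real $s$,
\[
\E^0[\mathcal L_n^s]=\prod_{k\le n}\Big(1+\omega_k\Big(\int\ell_k^s\,dP'-1\Big)\Big)=e^{o(\nu_n)}.
\]
By H\"older's inequality, for every $s>1$ and every event $E$ determined by $\theta_n(x)$,
\[
\PP[E]\le e^{o(\nu_n)}\PP^0[E]^{1-1/s},\qquad\PP^0[E]\le e^{o(\nu_n)}\PP[E]^{1-1/s}.
\]
Since $s$ is arbitrary, it suffices to prove the LDP under $\PP^0$.

Under $\PP^0$, $\theta_n(x)$ is distributed as $\theta'_{N_n}$, where the number $N_n$ of active steps is independent of $(\theta'_j)$. For $\beta\ge0$,
\begin{equation}\label{eq:N}
\frac1{\nu_n}\log\E^0\big[e^{-\beta N_n}\big]=\frac1{\nu_n}\sum_{k\le n}\log\big(1-\omega_k(1-e^{-\beta})\big)\longrightarrow-f(x)|\mathcal S|(1-e^{-\beta}).
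\end{equation}
Let $F\subset\Theta$ be closed, with $\inf_FI'>0$; otherwise the upper bound is trivial. If $0\le\beta<\inf_FI'$, then $\PP^0[\theta_j'\in F]\le C'e^{-\beta j}$ for all $j$. Hence $\PP^0[\theta_n(x)\in F]\le C'\E^0[e^{-\beta N_n}]$.

Let $G\subset\Theta$ be open and $\beta>\inf_GI'$. Then $\PP^0[\theta_j'\in G]\ge e^{-\beta j}$ for all $j$ at least some $j_0$. Hence
\[
\PP^0[\theta_n(x)\in G]\ge\E^0\big[e^{-\beta N_n}\big]-\PP^0[N_n<j_0]\ge\E^0\big[e^{-\beta N_n}\big]-e^{2\beta j_0}\E^0\big[e^{-2\beta N_n}\big].
\]
By (\ref{eq:N}), the last term is exponentially smaller than the one before it. The LDP now follows from (\ref{eq:Ix}) and (\ref{eq:N}).

For $\hat\theta_n(x)$, the proof is the same, with $h_k$ replaced by $h_n$ for all $k\le n$ and with $\theta'_j$ replaced by the $M$-estimator for $\rho'$. \qed

\subsection{Proof of Theorem~\ref{th:conv}}\label{s:conv}

By compactness, $\nabla^2\rho\succeq\mu_0\,\mathrm{Id}$ on $\Theta\times\cY$ for some $\mu_0>0$.

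\paragraph{Part 1.} To obtain continuous $\alpha_j$, take $\varphi_j=\rho(\cdot,y_j)$ and a partition of unity $(\alpha_j)$ subordinate to small balls centred at the $y_j$.

Suppose that $\eta D^{q-1}\le\mu_0/4$, and let $g(\theta,\vartheta,y)$ be the gradient at $\theta$ of $\rho_0(\cdot,y)+\mathcal T_\vartheta[r(\cdot,y)]$. Its derivative in $\theta$ is at least $\frac12\mu_0\,\mathrm{Id}$. Its derivative in $\vartheta$ is $\nabla^{q+1}r(\vartheta,y)[\theta-\vartheta]^{q-1}/(q-1)!$, which has norm at most $\mu_0/4$. Let $\omega$ be a modulus of continuity of $g$ in $y$, uniform in $(\theta,\vartheta)$. If two samples differ by at most $\delta$ in each observation, the strong convexity of $F_n/n$ shows that the two trajectories satisfy
\[
|\theta_n-\theta_n'|\le\frac2{\mu_0}\,\omega(\delta)+\frac12\max_{k<n}|\theta_k-\theta_k'|.
\]
By induction, $|\theta_n-\theta_n'|\le4\omega(\delta)/\mu_0$ for all $n$. It follows also that $F_n$ is a continuous function of the sample.

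\paragraph{Part 2, when the rank is at most $N$.} There are continuous functions $g_1,\ldots,g_N$ on $\cY$ such that $\nabla L_n$ is determined by $n$ and the $N$ sums $\sum_{k\le n}g_j(Y_k)$. Thus $\hat\theta_n$ is itself a recursion with $N$ registers. It is stable by strong convexity, and it satisfies (\ref{eq:eff}) by Theorem~\ref{th:LDP} applied with $\cP=\{P\}$.

\paragraph{Part 2, when the rank exceeds $N$.} Let $(T_n)$ be a stable recursion with $N$ registers. We first find samples on which it is wrong. For this we use the Borsuk--Ulam theorem, as is done for nonlinear widths (DeVore et al., 1989). We then choose a law under which these samples are too likely.

\emph{Step 1: two samples with the same state.} Choose $N+1$ functions $g_j=\partial_{i_j}\rho(\vartheta_j,\cdot)$ that are linearly independent modulo constants. By continuity, we may take $\vartheta_j\in\inte\Theta$. The image of $g=(g_0,\ldots,g_N)$ lies in no affine hyperplane of $\R^{N+1}$. Hence there are $y^0,\ldots,y^{N+1}\in\cY$ whose images are the vertices of a simplex. This simplex contains a sphere $\{\bar g+\varrho w:|w|=1\}$ with $\varrho>0$. The barycentric coordinates define laws
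\[
Q^w=\sum_i\lambda_i(w)\delta_{y^i},\qquad\int g\,dQ^w=\bar g+\varrho w,
\]
which depend continuously on $w$.

For an integer $l$, divide $[0,l]$ into consecutive intervals $J_i(w)$ of lengths $l\lambda_i(w)$, and define a sample $\mathbf y^l(w)\in\cY^l$ by
\[
y_k^l(w)=\sum_i\operatorname{length}\big([k-1,k]\cap J_i(w)\big)\,y^i,\qquad1\le k\le l.
\]
This sample is continuous in $w$, and its empirical law is within $O(1/l)$ of $Q^w$ in total variation. The map $w\mapsto s_l(\mathbf y^l(w))$ is continuous from the unit sphere of $\R^{N+1}$ to $\R^N$. By the Borsuk--Ulam theorem, it takes the same value at some pair of points $\pm w_l$. Along a subsequence, $w_l\to w$.

\emph{Step 2: a wrong output.} Some coordinate $j$ of $w$ is nonzero. With $\vartheta=\vartheta_j$, the two vectors $v_\pm=\int\nabla\rho(\vartheta,\cdot)\,dQ^{\pm w}$ are therefore different. By (L2) ii), the origin is interior to the convex hull of $\nabla\rho(\vartheta,\cY)$. So there are an integer $\kappa\ge1$ and a finitely supported law $Q'$ such that $v_++\kappa\int\nabla\rho(\vartheta,\cdot)\,dQ'=0$. Set
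\[
Q_\pm=\frac{Q^{\pm w}+\kappa Q'}{1+\kappa}.
\]
The interior point $\vartheta$ is the unique minimizer for $Q_+$, and it is not a minimizer for $Q_-$.

Append to both samples $\mathbf y^l(\pm w_l)$ the same $\kappa l$ points, with empirical law tending to $Q'$. We obtain two samples of size $n=(1+\kappa)l$, with empirical laws tending to $Q_+$ and $Q_-$, on which $T_n$ takes the same value. Along a further subsequence, this value tends to some $z\in\Theta$. For at least one of the two limit laws, $z$ is not a minimizer. Call this law $Q$, and call the corresponding samples $\mathbf y^{(n)}$. There is then $\theta\in\Theta$ such that the continuous function $H=\rho(z,\cdot)-\rho(\theta,\cdot)$ satisfies $\int H\,dQ=3\beta>0$.

\emph{Step 3: the choice of $P$.} Choose $\varepsilon>0$ such that $|\rho(z',y)-\rho(z,y)|\le\beta$ for all $y$ and all $z'$ in the closed set $F=\{z'\in\Theta:|z'-z|\le\varepsilon\}$. Let $E_n$ be the set of samples that differ from $\mathbf y^{(n)}$ by at most $\delta$ in each observation. By stability and the uniform continuity of $H$, we can fix $\delta>0$ such that, for large $n$ in the subsequence,
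\[
T_n\in F\quad\text{and}\quad\sum_{k\le n}H(Y_k)\ge2\beta n\qquad\text{on }E_n.
\]
Let $\upsilon$ be the uniform law on $\cY$. Every ball of radius $\delta$ centred in $\cY$ has $\upsilon$-measure at least some $\epsilon_0>0$. For $s>0$, let $P$ have the density $e^{sH}/\mathcal Z_s$ with respect to $\upsilon$, where $\mathcal Z_s$ is the normalizing constant. Along the subsequence,
\[
\frac1n\log\PP[T_n\in F]\ge\log\epsilon_0+2s\beta-\log\mathcal Z_s.
\]
On the other hand, suppose that $z'\in F$ is a minimizer for a law $\tilde Q$. Then $\int H\,d\tilde Q\le\beta$, so that
\[
\cK(\tilde Q|P)=\cK(\tilde Q|\upsilon)-s\int H\,d\tilde Q+\log\mathcal Z_s\ge\log\mathcal Z_s-s\beta.
\]
Hence $\inf_FI_P\ge\log\mathcal Z_s-s\beta$, and (\ref{eq:eff}) would imply $\log\epsilon_0+s\beta\le0$. Since $\epsilon_0$ and $\beta$ do not depend on $s$, this fails for large $s$. \qed

\end{document}
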